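\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Alt}{\operatorname{Alt}}

\begin{document}
\title{A Sharp Bound for the Lifetime of Mode Locking in the Noisy Leaky Integrate-and-Fire Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long a stimulus can make a noisy leaky integrate-and-fire neuron remember its initial state. The neuron obeys $dX=(-\beta X+h(t))\,dt+\sigma\,dW$ and is reset to $x_0$ at a threshold $\theta<x_0$. For $p\ge2$ put $\kappa_p=(x_0-\theta)\sqrt{\beta/2}/(p\sigma)$ and $M_p=e^{\kappa_p^2/2}/(\beta(1+\kappa_p))$. We prove that for every locally integrable $h$, the ability to tell $p$ initial states apart decays exponentially, with a time constant at most $M_p$ times a factor depending only on $p$. The case $p=2$ is a rate of convergence in total variation that is independent of the stimulus. When $\kappa_p\ge2$, a sinusoidal stimulus producing $p:1$ mode locking attains the time $M_p$ up to such a factor. For each bounded periodic stimulus of zero mean, in the suprathreshold case $\theta>0$, we also show that the firing phase mixes within $\exp[\beta(x_0-\theta)^2/(4\sigma^2)+O(1/\sigma)]$ spikes as $\sigma\to0$, and that the constant $1/4$ is the best one valid for all such stimuli.
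\end{abstract}

\section{Introduction}

The noisy leaky integrate-and-fire (LIF) neuron is the forced Ornstein-Uhlenbeck process
\begin{equation}\label{eq:model}
dX=(-\beta X+h(t))\,dt+\sigma\,dW,\qquad \beta,\sigma>0,
\end{equation}
which fires a spike and returns to $x_0$ whenever it reaches a threshold $\theta<x_0$. Without noise, a stimulus $h$ of period $T$ can produce $p:q$ mode locking, with $q$ spikes in every $p$ periods \cite{KHR}. The $p$ time translates of a locked solution are then distinct attractors, and the neuron remembers forever in which one it started. With noise this memory is expected to fade. The firing times modulo $T$ form a Markov chain on the circle, and Tateno \textit{et al.}~\cite{TDSR} conjectured that its transition operator $\K$ has a unique invariant density which attracts all others (see \cite[\S4.2]{Thomas}). With this conjecture in view, Thomas \cite{Thomas} proved a lower bound for the first passage time density when $h=0$. Recently Rieutord and Salort \cite{RS} proved exponential forgetting for bounded inhibitory inputs, at a rate that depends on the size of the input.

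Convergence alone does not say whether mode locking can be observed. What matters is how long it lasts. One might expect that a stronger or more carefully shaped stimulus could hold the neuron in a locked state for as long as desired. The purpose of this article is to show that it cannot, and to find the limit.

Let $P_t(x,\cdot)$ be the law of $X(t)$ given $X(0)=x>\theta$. An observer who wants to know which of $x_1,\dots,x_p$ was the initial state divides the state space into Borel sets $A_1,\dots,A_p$ and answers $j$ if $X(t)\in A_j$. We measure the best possible performance by
\begin{equation}
d_p(t)=\sup_{A_1,\dots,A_p}\left|\det\big(P_t(x_i,A_j)\big)_{i,j=1}^p\right|.
\end{equation}
This number is close to $1$ if all $p$ states can be identified reliably. For $p=2$ it is the total variation distance between $P_t(x_1,\cdot)$ and $P_t(x_2,\cdot)$. Put
\begin{equation}
\kappa_p=\frac{x_0-\theta}{p\,\sigma}\sqrt{\frac{\beta}{2}},\qquad
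M_p=\frac{1}{\beta(1+\kappa_p)}\exp\left[\frac{\beta(x_0-\theta)^2}{4p^2\sigma^2}\right].
\end{equation}
Our main results are Theorems \ref{thm:main} and \ref{thm:phase}.

\begin{thm}[Lifetime Theorem]\label{thm:main}
For each $p\ge2$ there is a constant $C_p$, depending only on $p$, such that the following hold for all $\beta,\sigma>0$ and $x_0>\theta$.
\begin{enumerate}
\item[(a)] For every locally integrable $h$, all $x_1,\dots,x_p>\theta$ and all $t\ge0$,
\begin{equation}\label{ineq:main}
d_p(t)\le C_p\left(1+\frac{\max_{i,j}|x_i-x_j|}{x_0-\theta}\right)\exp\left[-\frac{t}{C_pM_p}\right].
\end{equation}
\item[(b)] Suppose $\kappa_p\ge2$. For every sufficiently small $T$ there are a sinusoid $h$ of period $T$ and mean zero, and states $x_1,\dots,x_p\in(\theta,x_0)$, with the following property. If $t$ is a multiple of $pT$, then with probability at least $1-C_pt/M_p$ the neuron started at $x_i$ fires up to time $t$ exactly once in each period whose index is congruent to $i$ modulo $p$, and in no other period. Moreover $d_p(t)\ge1-C_pt/M_p$.
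\end{enumerate}
\end{thm}

\begin{rem}
For $\kappa_p\ge2$, the longest time for which any stimulus can keep $d_p\ge1/2$, with initial states between threshold and reset, is therefore $M_p$ up to a factor depending only on $p$. This is the order of the mean time that the free Ornstein-Uhlenbeck process needs to move a distance $(x_0-\theta)/(2p)$ from its mean. In particular, the worst mixing time from such states is of order $\beta^{-1}\kappa_2^{-1}\exp[\beta(x_0-\theta)^2/(16\sigma^2)]$.
\end{rem}

\begin{cor}\label{cor:floquet}
Let $h$ be locally integrable with period $T$. Then $P_T$ has a unique invariant law, which attracts every initial law in total variation. Acting on complex measures with a finite first moment, $P_T$ has, for each $p\ge2$, at most $p-1$ eigenvalues of modulus greater than $\exp[-T/(pC_pM_p)]$, counted with multiplicity.
\end{cor}

The operator $\K$ can mix much more slowly than the voltage, because it also remembers the position of a spike within a repeating pattern. Let $n_*(h,\sigma)$ be the least $n$ such that the laws of the $n$th firing phase, from any two initial phases, are within total variation distance $1/2$.

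\begin{thm}[Firing Phase Theorem]\label{thm:phase}
Fix $\beta>0$ and $x_0>\theta>0$.
\begin{enumerate}
\item[(a)] Let $h$ be bounded, measurable and periodic with mean zero, and let $\sigma_0>0$. There is a constant $C=C(h,\beta,x_0,\theta,\sigma_0)$ such that
$$\log n_*(h,\sigma)\le\frac{\beta(x_0-\theta)^2}{4\sigma^2}+\frac{C}{\sigma},\qquad 0<\sigma\le\sigma_0.$$
In particular, for every $\sigma>0$ the operator $\K$ has a unique invariant density $f_*$, and $\frac12\|\K^nf-f_*\|_1\le2^{-\lfloor n/n_*\rfloor}$ for every density $f$.
\item[(b)] For every $\varepsilon>0$ there is a sinusoid $h$ of mean zero such that $\log n_*(h,\sigma)\ge(1-\varepsilon)\beta(x_0-\theta)^2/(4\sigma^2)$ for all small $\sigma$.
\end{enumerate}
\end{thm}

The proofs use an order relation that involves both the voltage and the spike count. Whatever the stimulus, two out of any $p$ interlaced noiseless neurons are within $(x_0-\theta)/p$ of each other for a fixed fraction of the time, and opposite noise excursions of half this size make one overtake the other. Because of the reset, however, a neuron can overtake another without ever meeting it. The main step is to convert overtaking into coalescence while losing only an absolute constant in probability. We do this by switching the noise at a time that depends on the future.

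The paper is organized as follows. In Section \ref{sec:overlap} we change coordinates and bound from below the overlap of the laws of neurons with a common stimulus. Section \ref{sec:main} proves Theorem \ref{thm:main} and Corollary \ref{cor:floquet}, and Section \ref{sec:phase} proves Theorem \ref{thm:phase}. Section \ref{sec:discuss} discusses related results and the consequences for neural synchronization.

\section{Bounding the overlap of neurons with a common stimulus}\label{sec:overlap}

\subsection{Coordinate transformation}

We measure time in units of $1/\beta$ and put
$$V=\frac{\sqrt{2\beta}}{\sigma}(\theta-X),\qquad \Delta=\frac{\sqrt{2\beta}}{\sigma}(x_0-\theta),\qquad I(t)=\frac{\sqrt{2\beta}}{\sigma}\left(\theta-\frac{h(t/\beta)}{\beta}\right).$$
Then $\kappa_p=\Delta/(2p)$, the threshold is $0$, and, with a new Wiener process $W$,
\begin{equation}\label{eq:V}
dV=(I(t)-V)\,dt+\sqrt2\,dW-\Delta\,dN,
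\end{equation}
where $N$ counts the spikes. As in \cite{Thomas}, we write the free noise in terms of a standard Brownian motion $B$:
$$Y(t)=\sqrt2\int_0^te^{u-t}\,dW(u)=e^{-t}B(e^{2t}-1).$$
If $\tau_1,\tau_2,\dots$ are the firing times, then
\begin{equation}\label{eq:Z}
e^tV(t)=Z(t)-\Delta\sum_{\tau_n\le t}e^{\tau_n},\qquad Z(t)=V(0)+\int_0^te^uI(u)\,du+B(e^{2t}-1).
\end{equation}
Thus $\tau_{n+1}$ is the first time that $Z\ge l_n:=\Delta\sum_{i\le n}e^{\tau_i}$. This defines the neuron for every continuous noise path. Since $l_n\ge n\Delta$, the spikes do not accumulate.

The \emph{state} of the neuron is $z=(U,N)\in\mathbb R\times\mathbb Z$, where $U=V+\Delta N$ and the initial count is arbitrary. The path $U$ is continuous, and $Q=U-Y$ satisfies
\begin{equation}\label{eq:Q}
\dot Q=I-Q+\Delta N.
\end{equation}
We write $z\preceq z'$ if $U\le U'$ and $N\le N'$. For an integer $j$ we put $z+j=(U+j\Delta,N+j)$. This shift preserves the voltage and commutes with the dynamics.

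The \emph{overlap} of two probability measures is the mass of their minimum, which is one minus their total variation distance. Let $\omega_t(z,z')$ be the overlap of the laws of the states at time $t$, started from $z$ and $z'$. It is nondecreasing in $t$. By concavity, for any coupling at a fixed intermediate time, it is at least the expected overlap obtained by restarting from the coupled states. Since $I$ is arbitrary, the results of this section apply from any starting time.

\subsection{Grid approximation and monotonicity}

It is convenient to test the threshold only on a \emph{grid}, by which we mean a locally finite set of positive times. At a grid time $t$ the neuron fires as many times as are needed to make $V<0$, so that
\begin{equation}\label{eq:update}
N(t)=N(t-)\vee\big(\lfloor U(t)/\Delta\rfloor+1\big).
\end{equation}
Equations (\ref{eq:V})--(\ref{eq:Q}) still hold, and $\tau_{n+1}$ is now the first grid time at which $Z\ge l_n$.

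\begin{lem}\label{lem:grid}
Fix $V(0)<0$ and $t>0$. As the mesh of the grid tends to zero, the state at time $t$ converges almost surely to that of the original model.
\end{lem}
\begin{proof}
Consider the original model, with $\tau_0=0$. The process $Z$ has independent Gaussian increments. So for rational $q_0<q_1<q_2$, the conditional law of $\max_{[q_1,q_2]}Z$ given the past up to $q_0$ has no atoms. Almost surely, therefore, this maximum differs from $l_n$ whenever $\tau_n<q_0$. It follows that $Z$ exceeds $l_n$ at times arbitrarily soon after $\tau_{n+1}$, if that time is finite. For the same reason, almost surely no $\tau_n$ equals $t$. By induction on $n$, the firing times and levels of the grid model converge to $\tau_n$ and $l_n$. The claim follows from (\ref{eq:Z}).
\end{proof}

The total variation norm is lower semicontinuous under weak convergence. Hence any upper bound for such a norm, or lower bound for a sum of overlaps, that holds for all fine grids also holds for the original model. \emph{In the rest of this section we use the grid model.} No constant will depend on the grid. All neurons receive the same input $I$.

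\begin{lem}\label{lem:mono}
Suppose that $Q\le Q'$ and $N\le N'$ at time $t_0$, and that $Y\le Y'$ on $[t_0,t_1]$. Then $Q\le Q'$ and $N\le N'$ on $[t_0,t_1]$.
\end{lem}
\begin{proof}
Equation (\ref{eq:Q}) preserves the inequalities between grid times. They give $U\le U'$, so (\ref{eq:update}) preserves them at grid times.
\end{proof}

Put $\Xi(t)=2e^{-t}\max_{u\le t}|e^uY(u)|$. By Doob's inequality, $\E\,\Xi(t)\le4$.

\begin{lem}\label{lem:apriori}
For neurons started from voltages $v$ and $v'$,
\begin{align}
|V(t)|&\le e^{-t}|v|+\Delta+\Xi(t)+\max_{u\le t}\left|\int_u^te^{r-t}I(r)\,dr\right|,\label{ineq:V}\\
|V(t)-V'(t)|&\le\big(e^{-t}|v-v'|\vee\Delta\big)+\Xi(t)+\Xi'(t).\label{ineq:dist}
\end{align}
If the two noises are equal, the last two terms in (\ref{ineq:dist}) may be omitted.
\end{lem}
\begin{proof}
For (\ref{ineq:V}), solve the linear equation from the last firing time, or from $0$ if there is none.

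For (\ref{ineq:dist}), consider an update at a grid time. If the lower voltage is at least $-\Delta$, both voltages end in $[-\Delta,0)$. Otherwise the lower voltage is unchanged, and the higher one stays above it and does not increase. So on an interval where $|V-V'|>\Delta$, the sign of $V-V'$ is constant, and $e^t|V-V'|$ changes only by the increments of $\pm e^t(Y-Y')$ and by downward jumps. Apply this from the last time at which $|V-V'|\le\Delta$, or from $0$ if there is none.
\end{proof}

By Lemma \ref{lem:grid}, both bounds also hold almost surely in the original model.

\subsection{From overtaking to coalescence}

Let two neurons start from $z\preceq z'$. We say that the first \emph{overtakes} the second at the first time $\tau$ for which $z'(\tau)\preceq z(\tau)$. Then
\begin{equation}\label{eq:counts}
N\le N'\quad\text{on }[0,\tau),
\end{equation}
since at the first time that $N>N'$, (\ref{eq:update}) forces $U>U'$. If $z(\tau)\ne z'(\tau)$ we speak of an \emph{overshoot}. The \emph{contact times} of a neuron are the time $0$ and the grid times $u$ at which $V(u-)\ge-\Delta$.

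The next lemma is deterministic.

\begin{lem}\label{lem:switch}
Let the two neurons have noise paths $W$ and $W'$. Suppose that $\tau<\infty$ and that $N'\le N+1$ on $[0,\tau)$. Then there is a time $r\le\tau$ with the following property. The neuron $\hat z$ that starts from $z'$, and uses the increments of $W'$ before $r$ and those of $W$ after $r$, coincides with $z$ from time $\tau$ on.

If there is no overshoot, we may take $r=\tau$. If there is an overshoot, then $\tau$ is a grid time. In that case, if $g$ is the last contact time of $z'$ before $\tau$, we may take
\begin{equation}\label{eq:r}
r=\inf\{u\ge g:\ e^u(V(u)-V'(u))\ge\Delta e^\tau\},
\end{equation}
and $g$ and $\tau$ are then consecutive contact times of $\hat z$.
\end{lem}
\begin{proof}
Only an overshoot needs consideration, and then $\tau>0$. Put $m=N'-N$, so that $m\in\{0,1\}$ before $\tau$. If $m(\tau-)=0$, then $U<U'$ just before $\tau$. Hence $U(\tau)=U'(\tau)$, and the states agree at $\tau$, which is excluded. So $m(\tau-)=1$, and $z$ fires at $\tau$. Also $U(\tau)>U'(\tau)$, since equality would give $N(\tau)\le N'(\tau)$ and again equal states. Thus
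\begin{equation}\label{eq:over}
V(\tau-)\ge0,\qquad V(\tau-)-V'(\tau-)>\Delta.
\end{equation}

We make two observations about a grid time $u<\tau$.

First, if either neuron fires at $u$, then $u$ is a contact time of $z'$. This is clear if $z'$ fires. If only $z$ fires, then $m$ drops from $1$ to $0$, and $U(u)<U'(u)$ because $u<\tau$. Hence $V'(u-)>V(u-)-\Delta\ge-\Delta$.

Second, if $u$ is a contact time of $z'$, then $U(u)\le U'(u)$. Otherwise $m(u-)=1$ and $V(u-)>V'(u-)+\Delta\ge0$. Then $z$ fires, and (\ref{eq:update}) gives $N(u)\ge N'(u)$, contradicting $u<\tau$.

Consequently neither neuron fires in $(g,\tau)$, we have $m=1$ on $[g,\tau)$, and $V(g)-V'(g)\le\Delta$. By (\ref{eq:over}) and continuity, the time (\ref{eq:r}) lies in $(g,\tau)$ and gives equality in its defining inequality. After $r$, until one of $z$ and $\hat z$ fires,
$$V(u)-\hat V(u)=\Delta e^{\tau-u}.$$
At grid times in $(r,\tau)$ we have $V<0$ and so $\hat V<-\Delta$. Thus $\hat z$ neither fires nor has a contact time in $(g,\tau)$. At $\tau$ we have $\hat V(\tau-)=V(\tau-)-\Delta\ge-\Delta$. So $\tau$ is a contact time of $\hat z$, and $\hat U(\tau)=U(\tau)$. Since $z$ fires at $\tau$, (\ref{eq:update}) gives $\hat N(\tau)=N(\tau)$.
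\end{proof}

The time (\ref{eq:r}) is not a stopping time, so the switched noise need not be a Wiener process. We now show that a fixed fraction of its law is nevertheless dominated by Wiener measure.

\begin{lem}\label{lem:convert}
Let $z\preceq z'\preceq z+1$, and let the neurons be driven by Wiener processes $W$ and $W'$ in a common filtration. Let $\tau$ be the first time at which either $z$ overtakes $z'$ or $z'$ overtakes $z+1$. Then for every $t_1>0$,
$$\omega_{t_1}(z,z')+\omega_{t_1}(z+1,z')\ge\tfrac14\Pr(\tau\le t_1).$$
\end{lem}
\begin{proof}
The pair $(z',z+1)$ satisfies the same hypothesis and has the same $\tau$. So it suffices to show that the event $E$ that $\tau\le t_1$ and $z$ overtakes $z'$ at $\tau$ has probability at most $4\omega$, where $\omega=\omega_{t_1}(z,z')$. By (\ref{eq:counts}) for both pairs, Lemma \ref{lem:switch} applies on $E$.

Switching the noise at the stopping time $\tau$ gives an ordinary coupling. Hence the part of $E$ without overshoot has probability at most $\omega$. Let $b$ be the probability of the remaining part. We must show that $b\le3\omega$.

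Split this part into disjoint events $E_{g,t}$ according to the values of $g$ and of $\tau=t$. For fixed $g$ and $t$, formula (\ref{eq:r}) with $t$ in place of $\tau$ does define a stopping time. The noise $W^{g,t}$ switched at that time is therefore a Wiener process. Define a measure on noise paths by
$$\mu_t(F)=\sum_g\Pr\big(E_{g,t}\cap\{W^{g,t}\in F\}\big).$$
By the contact times of a noise path we mean those of the neuron started from $z'$ and driven by that path. Each term in the sum is bounded by Wiener measure $\W$, and is carried by the paths for which $g$ and $t$ are consecutive contact times. For fixed $t$ these sets of paths are disjoint. Thus $\mu_t=f_t\W$, where $0\le f_t\le1$ and $f_t$ vanishes unless $t$ is a contact time. The event $E_{g,t}$ is determined at time $t$, so we may take $f_t$ to depend only on the path up to $t$.

Let $u<t$ be grid times. On $E_{g,t}$, the value $f_u(W^{g,t})$ can be nonzero only if $u\le g$. In that case $W^{g,t}=W'$ on $[0,u]$. Hence $f_u(W^{g,t})\le f_u(W')$ on $E_{g,t}$, and since these events are disjoint,
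$$\sum_{t>u}\int f_uf_t\,d\W=\sum_{t>u}\sum_g\E\big[f_u(W^{g,t});E_{g,t}\big]\le\E f_u(W')=\int f_u\,d\W.$$
For $f=\sum_{t\le t_1}f_t$ we conclude that $\int f\,d\W=b$ and $\int f^2\,d\W\le3b$.

Now consider the measure on states
$$\nu(\cdot)=\sum_{g,t}\E\left[1\wedge\frac1{f(W^{g,t})};\ E_{g,t}\cap\{z(t_1)\in\cdot\}\right].$$
It is bounded by the law of $z(t_1)$. By Lemma \ref{lem:switch}, it is also the image of $(1\wedge f)\W$ under the map that sends a noise path to the state at time $t_1$ started from $z'$. So it is bounded by the law of $z'(t_1)$ as well. Since $1\wedge f\ge\frac23f-\frac19f^2$, its mass is at least $b/3$. Therefore $\omega\ge b/3$.
\end{proof}

\subsection{Upper bound for the overtaking time}

Let $S(a)=\int_0^ae^{y^2/2}\,dy$ be the scale function of $Y$. The ratio of $S(\kappa_p\vee1)$ to $\beta M_p$ lies between two positive absolute constants.

\begin{lem}\label{lem:time}
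Let $p\ge2$ and $z_1\preceq\dots\preceq z_p\preceq z_{p+1}:=z_1+1$. The $p$ neurons can be driven by Wiener processes in a common filtration in such a way that the first time $\tau$ at which some $z_i$ overtakes $z_{i+1}$ satisfies $\E\tau\le C_0S(\kappa_p\vee1)$. Here $C_0$ is an absolute constant.
\end{lem}
\begin{proof}
Put $a=\kappa_p\vee1$.

\emph{The coupling.} Let $\rho$ have the law of $|Y|$. To each excursion of $\rho$ from $0$ attach independent fair signs $\epsilon_1,\dots,\epsilon_p$, and put $Y_i=\epsilon_i\rho$ and $\epsilon_{p+1}=\epsilon_1$. In the Brownian time scale, $(\rho,\epsilon)$ becomes Walsh's Brownian motion on $2^p$ equally likely rays. Each $Y_i$ becomes a Brownian motion in its filtration \cite{BPY}, so this is a coupling of the required kind.

By (\ref{eq:counts}), the integers $m_i=N_{i+1}-N_i$ are nonnegative before $\tau$. By (\ref{eq:Q}), the gaps $D_i=Q_{i+1}-Q_i$ obey
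\begin{equation}\label{eq:D}
\dot D_i=-D_i+\Delta m_i,
\end{equation}
so they are nonnegative too. At every zero of $\rho$ before $\tau$, the states are therefore in their initial order.

\emph{Good times.} Let an excursion begin at $g<\tau$. Let $\bar z_i$ be the neurons that start from $z_i(g)$ and receive no noise. Their whole future is known at time $g$. By Lemma \ref{lem:mono} they remain ordered. Their gaps $\bar D_i\ge0$ sum to $\Delta$ and satisfy (\ref{eq:D}), and at each time one $\bar m_i$ equals $1$ while the others vanish. Call $t>g$ \emph{good} if
$$\bar m_i(t)=0\quad\text{and}\quad\bar D_i(t)\le\Delta/p\quad\text{for some }i,$$
and let $i(t)$ be the least such index.

The Lipschitz function $\min_i\bar D_i$ takes values in $[0,\Delta/p]$, and its derivative is at least $-\Delta/p$ almost everywhere. At a time that is not good, the unique smallest gap is the one with $\bar m_i=1$, so the derivative is at least $\Delta-\Delta/p$. If such times have measure $b$ in an interval of length $3$, integration gives $b\Delta-3\Delta/p\le\Delta/p$. Hence $b\le4/p\le2$. So the good times have measure at least $1$ in every interval of length $3$ after $g$.

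\emph{Successful excursions.} Let $T_a$ be the time that the excursion takes to reach $a$. Call the excursion \emph{successful} if $t=g+T_a$ is finite and good, and if $\epsilon_i=1$ and $\epsilon_{i+1}=-1$ for $i=i(t)$. In that case $Y_i\ge0\ge Y_{i+1}$ on $[g,t]$. By Lemma \ref{lem:mono} and $2a\ge\Delta/p$, at time $t$ we have
$$N_i\ge\bar N_i=\bar N_{i+1}\ge N_{i+1},\qquad U_i\ge\bar U_i+a\ge\bar U_{i+1}-a\ge U_{i+1}.$$
Thus $\tau\le t$. At most one successful excursion can therefore begin before $\tau$.

\emph{The rate of success.} The generator of $\rho$ is $\partial_y^2-y\partial_y$. With a suitable normalization of the local time $\mathcal L$ at $0$, its It\^o excursion measure is $\mathbf n=\lim_{y\downarrow0}\Pr_y/S(y)$, where $\Pr_y$ is the law of the process started at $y$ and killed at $0$ \cite{SVY}. For the duration $\zeta$ and the hitting time $T_a$ this gives
$$\mathbf n(\zeta)=\int_0^\infty e^{-y^2/2}\,dy,\qquad\mathbf n\big(e^{-\lambda T_a};\,T_a<\infty\big)=\frac1{\phi_\lambda(a)},$$
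where $\phi_\lambda''-y\phi_\lambda'=\lambda\phi_\lambda$, $\phi_\lambda(0)=0$ and $\phi_\lambda'(0)=1$.

The function $\lambda\mapsto\phi_\lambda(a)$ is entire of order $1/2$. Its zeros are simple and equal $-\lambda_j$, where $\lambda_1<\lambda_2<\cdots$ are the Dirichlet eigenvalues on $(0,a)$. Hadamard's theorem gives $\phi_\lambda(a)=S(a)\prod_j(1+\lambda/\lambda_j)$. So $\mathbf n(T_a<\infty)=1/S(a)$, and given this event $T_a$ is a sum of independent exponential variables with rates $\lambda_j$, as in \cite{Kent}. We have $\lambda_1\ge1$, because $y$ is a positive solution of $\phi''-y\phi'=-\phi$. We have $\lambda_1\le\pi^2$, because $a\ge1$ and the equivalent Schr\"odinger potential $y^2/4-1/2$ is negative on $(0,1)$.

The first exponential variable thus has density at least $c_0=e^{-3\pi^2}$ on $[0,3]$. Conditioning on the others shows that $g+T_a$ is good with conditional probability at least $c_0$. Whatever the states at time $g$, the successful marked excursions have measure at least $c_0/(4S(a))$.

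The states are predictable processes, so we may apply the compensation formula for excursions \cite[Ch.~XII]{RY}. Applied to the number of successful excursions that begin before $\tau$, and to the total duration of all excursions that begin before $\tau$, it yields
$$\frac{c_0}{4S(a)}\,\E\mathcal L(\tau)\le1,\qquad\E\tau\le\mathbf n(\zeta)\,\E\mathcal L(\tau).$$
This proves Lemma \ref{lem:time}.
\end{proof}

Markov's inequality, and Lemma \ref{lem:convert} for each pair $(z_i,z_{i+1})$, now give the estimate that leads to Theorem \ref{thm:main}.

\begin{cor}\label{cor:overlap}
Under the hypothesis of Lemma \ref{lem:time}, for $t\ge2C_0S(\kappa_p\vee1)$,
$$\sum_{i=1}^p\big[\omega_t(z_i,z_{i+1})+\omega_t(z_i+1,z_{i+1})\big]\ge\frac18.$$
In particular, if $p$ initial voltages are within $\Delta$ of each other, then two of the voltage laws at time $t$ have overlap at least $1/(16p)$.
\end{cor}

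For the last statement, sort the voltages and give every neuron the count $0$.

\section{Upper and lower bounds for $d_p$}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We apply the weighted norm argument of \cite{HM} to antisymmetric measures on $\mathbb R^p$. We work first with the grid model. For $\mathbf v\in\mathbb R^p$ let
$$\Lambda(\mathbf v)=\frac1{1+\Delta}\sum_{i<j}|v_i-v_j|,\qquad b=4p^2,$$
and let $\mathbf P_t$ be the transition operator for the voltages of $p$ independent neurons. By (\ref{ineq:dist}),
\begin{equation}\label{ineq:lyap}
\mathbf P_t\Lambda\le\Lambda/2+b\qquad(t\ge1).
\end{equation}

We claim that there are $\delta\in(0,1)$ depending only on $p$, and a time $t_*\ge1$ bounded by $S(\kappa_p\vee1)$ times a constant depending only on $p$, with the following property. Whenever $\Lambda(\mathbf v)\le4b$, two of the $p$ voltage laws at time $t_*$ overlap by at least $\delta$.

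If $\Delta\ge1$, the initial distances are at most $8b\Delta$. By Lemma \ref{lem:apriori}, a common noise reduces them to at most $\Delta$ in time $\log(8b)$. Apply Corollary \ref{cor:overlap} from that time and sum over the pairs. This proves the claim with $\delta=1/(8p^3)$.

If $\Delta<1$, we use only two neurons, say with $v_1\ge v_2$. Give them opposite noises until their distance is at most $\Delta$, and a common noise afterwards. Before the change, the proof of Lemma \ref{lem:apriori} gives $e^t(V_1-V_2)\le8b+2e^tY_1(t)$. So their distance at time $1$ is at most $\Delta$ with probability at least $\Pr(eY(1)\le-4b)$. Corollary \ref{cor:overlap} for two neurons proves the claim, since $\kappa_2<1$.

Let $\Alt$ be the signed average over permutations of the coordinates. It commutes with $\mathbf P_t$. It does not increase the total variation norm $\|\cdot\|$, or the norm
$$\|\mu\|_*=\int(1+\alpha\Lambda)\,d|\mu|,\qquad\alpha=\frac{\delta^2}{2b}.$$
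If two factors of a product of probability measures have a common part of mass $\delta$, then the product has a part of mass $\delta^2$ that $\Alt$ annihilates. Hence for $\Lambda(\mathbf v)\le4b$, (\ref{ineq:lyap}) gives
$$\|\Alt\mathbf P_{t_*}(\mathbf v,\cdot)\|_*\le1-\delta^2+\alpha\big(\Lambda(\mathbf v)/2+b\big)\le(1-\delta^2/2)\big(1+\alpha\Lambda(\mathbf v)\big).$$
For $\Lambda(\mathbf v)>4b$ it gives
$$\|\Alt\mathbf P_{t_*}(\mathbf v,\cdot)\|_*\le1+\tfrac34\alpha\Lambda(\mathbf v)\le\frac{1+3\alpha b}{1+4\alpha b}\big(1+\alpha\Lambda(\mathbf v)\big).$$
An antisymmetric measure $\mu$ satisfies $\mu\mathbf P_{t_*}=\int\Alt\mathbf P_{t_*}(\mathbf v,\cdot)\,\mu(d\mathbf v)$. Its norm $\|\cdot\|_*$ is therefore contracted by a factor $\varrho<1$ that depends only on $p$. The same holds on each later interval of length $t_*$, and so
\begin{equation}\label{ineq:alt}
\|\Alt\mathbf P_t(\mathbf v,\cdot)\|\le\varrho^{\lfloor t/t_*\rfloor}\big(1+\alpha\Lambda(\mathbf v)\big).
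\end{equation}
By Lemma \ref{lem:grid}, this bound holds for the original model.

Finally, the determinant in the definition of $d_p$ is the integral of the function $\mathbf y\mapsto\det(1_{A_j}(y_i))$ against $\mathbf P_t(\mathbf v,\cdot)$. This function is antisymmetric and bounded by $1$ in absolute value. So $d_p$ is at most the left side of (\ref{ineq:alt}). Returning to the original units gives (\ref{ineq:main}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:floquet}]
By (\ref{ineq:V}), $P_T$ preserves finiteness of the first moment. Apply (\ref{ineq:main}) with $p=2$, $x_1=x$, and $x_2$ distributed as $P_T(x,\cdot)$. It shows that the distances between consecutive laws $P_{nT}(x,\cdot)$ are summable. The limit is invariant, and by (\ref{ineq:main}) it does not depend on $x$. Dominated convergence extends the convergence to every initial law.

If $\mu_1,\dots,\mu_p$ is a basis of an invariant subspace, then $\Alt(\mu_1\otimes\dots\otimes\mu_p)$ is a nonzero eigenvector of $P_T^{\otimes p}$. Its eigenvalue is the product of the $p$ eigenvalues on the subspace. By (\ref{ineq:alt}) this product has modulus at most $\exp[-T/(C_pM_p)]$, which proves the last assertion.
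\end{proof}

For the lower bounds we need to know that $Y$ stays small for a long time. The even function $\Psi(y)=\int_0^ye^{r^2/2}\int_0^re^{-s^2/2}\,ds\,dr$ satisfies $\Psi''-y\Psi'=1$. Optional stopping gives, for $a\ge1$ and an absolute constant $C$,
\begin{equation}\label{ineq:exit}
\Pr\Big(\max_{[0,t]}|Y|\ge a\Big)\le\frac t{\Psi(a)}\le Ct\,a\,e^{-a^2/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\vartheta=\theta\sqrt{2\beta}/\sigma$, and now let $\delta=\beta T$ be the rescaled period. Put
$$J_0=\frac{\Delta}{1-e^{-p\delta}},\qquad H_0=\frac{J_0}2\big(e^{-(p-1)\delta}+e^{-p\delta}\big),$$
and
\begin{equation}\label{eq:H}
H(t)=\vartheta+(H_0-\vartheta)\cos(2\pi t/\delta),\qquad I=\dot H+H.
\end{equation}
This input corresponds to a sinusoid $h$ of mean zero. We have $V=H+Y-J$, where $J$ decays at rate $1$ and jumps by $\Delta$ at each spike.

Let $\eta=\delta^{5/4}$ and $\kappa=\kappa_p$. We write $o(\Delta)$ for a quantity whose ratio to $\Delta$ tends to zero with $\delta$, uniformly in time. Since $J_0\sim\Delta/(p\delta)$, we have $J_0\eta=o(\Delta)$ and
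$$J_0e^{-(p-1)\delta}-H_0=H_0-J_0e^{-p\delta}=\kappa+o(\Delta).$$
At distance at least $\eta$ from $\delta\mathbb Z$, the ratio $(H_0-H)/\Delta$ is at least a constant times $\delta^{-1/2}$.

For $0\le j<p$, start a neuron with $J(0)=J_0e^{-j\delta}$. This is the value that $J$ would have after spikes at all the nonpositive \emph{nominal times} in $-j\delta+p\delta\mathbb Z$. The initial voltage is $v_j=-(2(p-j)-1)\kappa+o(\Delta)$.

Fix $a=\kappa-1/\kappa$ and take $\delta$ small. We show by induction that while $|Y|\le a$, the neuron fires once in $(t_0-\eta,t_0]$ for each positive nominal time $t_0$, and at no other time. Suppose this is true up to the spike associated with the nominal time $t_0$. Each earlier spike contributes to $J$ between $e^{-\eta}$ and $1$ times its nominal contribution. So $J(t)=J_0e^{-(t-t_0)}+o(\Delta)$ until the next spike. For $t\le t_0+(p-1)\delta+\eta$ this gives $V\le a-\kappa+o(\Delta)<0$. From then until $t_0+p\delta-\eta$ it gives $V\le H-H_0+a+\kappa+o(\Delta)<0$. If there were still no spike at $t_0+p\delta$, we would have $V\ge\kappa-a+o(\Delta)>0$ there, which is impossible. This completes the induction.

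At multiples of $p\delta$ it follows that $|V-v_j|\le a+o(\Delta)$. The $p$ neurons then lie in distinct members of the partition of $(-\Delta,0)$ into $p$ equal intervals. Label them by $i=p-j$. By (\ref{ineq:exit}), each one fails to behave in this way before the original time $t$ with probability at most $C't/M_p$, where $C'$ is absolute. Writing the determinant as an expectation over $p$ independent neurons, as above, gives $d_p(t)\ge1-2pC't/M_p$.
\end{proof}

The exponent has a simple interpretation. The locked solutions divide the distance between reset and threshold into $p$ gaps. The best that a stimulus can do is to make the gaps equal and to bring the threshold to the middle of each gap in turn.

\section{Mixing time of the firing phase}\label{sec:phase}

Assume the hypotheses of Theorem \ref{thm:phase}(a). Then $I/\Delta$ is a fixed periodic function, and its mean $\vartheta/\Delta=\theta/(x_0-\theta)$ is positive. Since $\sigma\le\sigma_0$, both $\Delta$ and $\vartheta$ are bounded below. In this section, positive constants $c$ and $C$ may depend on $h,\beta,x_0,\theta$ and $\sigma_0$, but not on $\sigma$. For a neuron that has been reset during the first period, and whose spikes are counted from then on, (\ref{ineq:V}) and the integral of (\ref{eq:V}) give
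\begin{equation}\label{ineq:moments}
\E|V(t)|\le C\Delta,\qquad\E N(t)\le C(1+t).
\end{equation}

We first bound the cost of gaining one spike without changing the final voltage.

\begin{lem}\label{lem:slip}
For each $R>0$ there are constants $L$ and $C$ such that, from any starting time and any state $z$ with $|V|\le R\Delta$,
$$\omega_\ell(z,z+1)\ge\gamma:=\exp[-\Delta^2/8-C\Delta],\qquad\ell=\log(2+\Delta)+L.$$
\end{lem}
\begin{proof}
We use a fine grid, take the starting time to be $0$, and put $t_0=\log(2+\Delta)$. Fix a constant $c_1>0$ with $c_1\le\vartheta/4$ for all $\sigma\le\sigma_0$. Let $E_0$ be the event that $|B(s)|\le c_1e^{t_0}$ for all $s\le e^{2\ell}$. By scaling, its probability is positive and depends only on $c_1$ and $L$.

On $E_0$ we have $|Y|\le\vartheta/4$ on $[t_0,\ell]$. By (\ref{ineq:V}) we also have $|V(t_0)|\le C\Delta$, with $C$ independent of $L$. Let $H$ be the periodic solution of $\dot H=I-H$, whose mean is $\vartheta$. Until the first spike after $t_0$,
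$$V(t)\ge H(t)-\vartheta/4-C\Delta e^{t_0-t}.$$
Since $H>3\vartheta/4$ on an interval in each period, we can choose $L$ so that on $E_0$ the neuron fires in $(t_0,\ell]$. Hence there is an interval $[t_1,t_2]\subset[t_0,\ell]$ of length at most $1/\Delta$ such that the event $E$ that $E_0$ holds and the neuron fires in $[t_1,t_2]$ has probability at least $c/\Delta$.

Put $s_1=e^{2t_1}-1$, $b=\Delta e^{t_2}/(2s_1)$ and $\psi_r(s)=b\,(s\wedge r)$ for $0\le r\le s_1$. For $B\in E$ we compare three neurons. The neuron $z^0$ starts from $z$ with noise $B$, the neuron $z^+$ starts from $z$ with noise $B+\psi_{s_1}$, and $z^-$ starts from $z+1$ with noise $B-\psi_{s_1}$. By Lemma \ref{lem:mono}, $N^-\le N^0+1\le N^++1$ at all times. At a firing time $u\in[t_1,t_2]$ of $z^0$, the shift of $Y$ is $e^{-u}bs_1\ge\Delta/2$. So the same lemma gives
$$U^+(u)\ge U^0(u)+\Delta/2\ge U^-(u),\qquad N^+(u)\ge N^0(u-)+1\ge N^-(u-).$$
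By (\ref{eq:update}), $z^+$ has overtaken $z^-$ by time $u$. Lemma \ref{lem:switch} now gives an $r\in[0,s_1]$ such that the neuron started from $z+1$ with noise $B+\psi_{s_1}-2\psi_r$ agrees with $z^+$ at time $\ell$.

By (\ref{eq:Z}), $2br/\Delta$ is then an integer combination of the numbers $e^t$ with $t$ in the grid. So only countably many values of $r$ occur, and we can partition $E$ into measurable sets $E_r$ on which the value $r$ works. The translates $E_r+\psi_{s_1}-2\psi_r$ are disjoint. Indeed, suppose a path $w$ belonged to the translates for $r<r'$. Then the noises $w+2\psi_r$ and $w+2\psi_{r'}$ would carry $z$ to the same state at time $\ell$. But by Lemma \ref{lem:mono}, the two values of $U(\ell)$ differ by at least $2b(r'-r)e^{-\ell}$.

Each shift $\psi_{s_1}-2\psi_r$, including the one with $r=0$, has slope $\pm b$ on $[0,s_1]$ with at most one change of sign. By the Cameron-Martin formula, it multiplies the Wiener measure of any subset of $E$ by at least
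$$\exp\big[-\tfrac12b^2s_1-3bc_1e^{t_0}\big]\ge\gamma_0:=\exp[-\Delta^2/8-C\Delta].$$
Here we used $e^{2t_2}/s_1\le1+C/\Delta$. The measure $\gamma_0\Pr(E\cap\{z^+(\ell)\in\cdot\})$ is therefore bounded by both laws at time $\ell$, from $z$ and from $z+1$. Its mass is at least $c\gamma_0/\Delta$. Increasing $C$ and applying Lemma \ref{lem:grid} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}(a)]
Reset two neurons at arbitrary times in the first period, each with count $0$. We match first their voltages and then their counts.

Use a common noise after the first period. By (\ref{ineq:moments}) and Lemma \ref{lem:apriori}, there are constants $t_0$ and $m$ such that, with probability at least $1/2$, at time $t_0$ the voltages are within $\Delta$ and both counts are less than $m$. After shifting one count, we can apply Corollary \ref{cor:overlap} with $p=2$. Let $\mu$ and $\mu'$ be the laws of the two states at time $t_1=t_0+2C_0S(\kappa_2\vee1)$. It follows that for some integer $j$ with $|j|\le m$, there is a measure $\nu\le\mu$ of mass at least $c$ whose shift by $j$ is bounded by $\mu'$.

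Start one neuron at $t_1$ with the normalization of $\nu$ as its law, and a second in the same state shifted by $j$. Since $\nu\le\mu$, (\ref{ineq:moments}) gives a constant $R$ such that $\Pr(|V(t)|>R\Delta)\le1/4$ for all $t\ge t_1$. Divide time into blocks of the length $\ell$ in Lemma \ref{lem:slip}, and call a block \emph{admissible} if $|V|\le R\Delta$ at its start.

We use Mineka's coupling \cite{Mineka}. In an admissible block, Lemma \ref{lem:slip} gives a measure $\xi$ of mass $\gamma$ such that both $\xi$ and its shift by $1$ are bounded by the joint law of the final voltage and the count increment. With weight $\xi(dy)/2$ each, give the two neurons the outcomes $(y,y+1)$ and $(y+1,y)$. Couple the remaining mass identically, and couple identically in all other blocks. The voltages then agree at the end of each block. In each admissible block, with probability $\gamma$, the difference of the counts takes a step of an independent simple random walk. Once the difference is zero we keep the neurons together.

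With probability at least $1/2$, at least half of the first $k$ blocks are admissible. For $k=\lceil C/\gamma\rceil$ with $C$ large, $\lceil k/2\rceil$ independent trials of probability $\gamma$ give at least $m$ successes with probability at least $3/4$. So the difference reaches zero within $k$ blocks with probability at least $2^{-m}/4$. The laws of the two original states thus overlap by some constant $c_2>0$ at the time
$$t_2=t_1+k\ell\le\exp[\Delta^2/8+C\Delta].$$

Couple the original neurons so that they agree from $t_2$ on with probability at least $c_2$. On this event their $n$th firing times are equal if $N(t_2)<n$. By (\ref{ineq:moments}), $\Pr(N(t_2)\ge n)\le c_2/2$ for some $n\le C(1+t_2)$ that does not depend on the initial phases. Hence $\K^n$ contracts total variation distances by the factor $1-c_2/2$. Since $\Delta^2/8=\beta(x_0-\theta)^2/(4\sigma^2)$, iteration gives the bound on $n_*$.

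The contraction also gives a unique invariant law and the stated rate of convergence. This law has a density, because first passage times have densities when $h=0$, and hence for bounded $h$ by Girsanov's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}(b)]
We use $1:2$ locking. In (\ref{eq:H}) take $J_0=2\Delta/(1-e^{-\delta})$ and $H_0=J_0-\Delta/2$. We may assume $\varepsilon<1$, and we put $a=(1-\varepsilon/4)\Delta/2$ and $\eta=\delta^{5/4}$. All voltages in this construction are proportional to $\Delta$. So a sufficiently small $\delta$, and with it $h$, can be chosen independently of $\sigma$.

The nominal solution has two spikes at each multiple of $\delta$, which raise $J$ from $H_0-3\Delta/2$ to $H_0-\Delta/2$ and then to $H_0+\Delta/2$. Reset two neurons at the times in $(-\eta,0)$ at which $H=H_0-3\Delta/2$ and $H=H_0-\Delta/2$. Their values of $J$ are the nominal values after a first and a second spike, respectively.

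We repeat the induction in the proof of Theorem \ref{thm:main}(b), with $Y$ started from $0$ at the reset. As long as the spikes fall within $\eta$ of their nominal times, the error in $J$ is $o(\Delta)$. Suppose $|Y|\le a$. There is no spike at distance more than $\eta$ from a peak of $H$, since $(H_0-H)/\Delta$ is large there. By the time of each peak two spikes must have occurred, since otherwise $V\ge\Delta/2-a+o(\Delta)>0$. There is no third spike near the peak, since after the second one $V\le a-\Delta/2+o(\Delta)<0$. So the spikes come in pairs. At the first spike of a pair $H=H_0-3\Delta/2-Y+o(\Delta)<H_0-\Delta$, and at the second $H=H_0-\Delta/2-Y+o(\Delta)>H_0-\Delta$.

The firing phases of the two neurons therefore alternate between two disjoint sets, with opposite parity. By (\ref{ineq:exit}), the laws of their $n$th phases are at distance at least $1-2(n+1)\delta/\Psi(a)$. Hence $n_*\ge\Psi(a)/(4\delta)-1$. Since $\log\Psi(a)\sim a^2/2=(1-\varepsilon/4)^2\Delta^2/8$ as $\sigma\to0$, this concludes the proof.
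\end{proof}

\section{Discussion}\label{sec:discuss}

\subsection{Relation to other convergence results}

For constant input, exponential convergence of the voltage law was proved by the relative entropy method in \cite{CCP}. The closest result to Theorem \ref{thm:main} that we know is \cite[Theorem 3]{RS}. It treats a bounded time dependent inhibitory input by the Doeblin-Harris method, with constants that depend on the supremum of the input. That proof, like the approach proposed in \cite{Thomas}, uses trajectories that avoid the threshold for a prescribed time. The probability of such trajectories tends to zero under strong excitation, so they cannot give a bound that is uniform in the stimulus. Our couplings allow the neurons to fire as often as the stimulus demands.

For the firing phase, Plesser and Geisel \cite{PG} studied the stationary law of a discretized chain, and Baxendale and Mayberry \cite{BM} analyzed the spectrum of $\K$ in the limit of small noise. For a fixed stimulus, qualitative convergence is accessible to Doeblin arguments. The contribution of Theorem \ref{thm:phase} is the exponent, which is obtained with no assumption on the deterministic firing map.

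Order properties of the deterministic model are classical \cite{KHR,Brette}, and Lemma \ref{lem:mono} is an elementary statement of this kind. Comparison principles have also recently given convergence rates for the autonomous inhibitory mean field equation that are independent of the coupling strength \cite{Bhatt,Flux}. The coupling in Lemma \ref{lem:time} is a version of reflection coupling \cite{LR} for $p$ particles.

\subsection{Application to neural synchronization}

Tiesinga, Fellous and Sejnowski \cite{TFS} identified spike time reliability with the stability of a mode locked attractor against noise. They observed noise induced transitions between attractors, and found $1:1$ locking to be the most stable. Theorem \ref{thm:main} gives a quantitative form of this hierarchy. Over all stimuli, the largest activation energy that can protect $p\ge2$ coexisting firing patterns is $\beta(x_0-\theta)^2/(4p^2)$. Theorem \ref{thm:phase} shows that the same expression with $p=1$ governs the firing phase. The bound (\ref{ineq:main}) also applies to an observer who sees the entire spike train after time $t$, since that observer replaces the indicators $1_{A_j}$ by a partition of unity.

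The results have limits. They concern a linear leak with additive white noise and no refractory period. The sinusoids that attain the bounds have high frequency and large amplitude, and we have not found the optimal stimulus under a constraint on either. The constants $C_p$ have not been optimized. In Theorem \ref{thm:phase} only the leading exponent is uniform in $h$.

\end{document}
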